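# On the Depth of Stalls in Non-Preemptive VM Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that cannot preempt its virtual machines (VMs) can change its packing by *stalling*: it refuses waiting VMs while those in service finish. Psychas and Ghaderi's basic algorithm stalls a server until it is empty. We ask how many departures a stall must last if servers are otherwise required to accept every waiting VM that fits. We assume $J$ VM types, $R$ additive resources, Poisson arrivals and exponential service times. For large clusters, the worst-case answer is exactly $R$, however many VMs a server holds.

On $L$ identical servers, an algorithm that knows the mean service times and ends every stall within $R$ departures supports a $1-J/L$ fraction of the capacity region. With one resource, this algorithm is work-conserving. If stalls must end within $d<R$ departures, there are arbitrarily large clusters in which every algorithm loses a constant fraction, and no fraction above $1/\lceil R/(d+1)\rceil$ can be guaranteed. Without stalls, the best guarantee is $\Theta(1/R)$. The proof rests on an exchange lemma for multi-dimensional knapsacks. The results concern throughput, not delay.

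## 1 Introduction

A cloud scheduler packs VMs into servers subject to limits on CPU, memory and other resources. A running VM is costly to interrupt, so the packing can change only as VMs arrive and depart. If every vacancy is filled at once, a poor packing may reproduce itself forever.

Psychas and Ghaderi [11] address this with stalls. When a server's configuration becomes much worse than an available alternative, the server stops admitting VMs, drains, and starts again. They also suggest ways to shorten the drain. This leads to the question studied here: *how much of a server has to be drained?*

We call the number of departures in a stall its *depth*. Depth one means that the server is refilled after every departure, so the scheduler is work-conserving. A complete drain can have depth equal to the number of VMs in the server, which may be very large.

### 1.1 Motivations and Challenges

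Consider 16 servers of capacity $(10,10)$ and three VM types with requirements $(3,0)$, $(0,3)$ and $(2,2)$. A server can hold two VMs of each type, so the cluster can run 32 of each type.

Now suppose that all queues are long, ten servers hold three VMs of each of the first two types, and six servers hold five VMs of the third type. After any single departure, only a VM of the departed type fits. A work-conserving scheduler is therefore stuck at 30 VMs of each type. Waiting for two suitable departures would let it escape.

It is less clear that any small depth suffices in general, for two reasons.

*Unequal sizes.* One large VM may need the space of thousands of small ones. While small VMs are waiting, a shallow stall cannot open that space. A MaxWeight configuration may thus be unreachable.

*No reservations.* Fixing one configuration per server does not help. Whenever a type's queue is empty, its vacancies must be given to other waiting VMs that fit, and these may be impossible to dislodge.

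### 1.2 Contributions

- **Depth $R$ suffices.** We give a depth-$R$ algorithm that supports every workload lying strictly below some fixed packing of the cluster. On $L$ identical servers this includes a $1-J/L$ fraction of the capacity region. The algorithm uses the mean service times and can learn the arrival rates.
- **Smaller depths do not.** For each $d<R$ we construct arbitrarily large clusters in which all depth-$d$ algorithms lose a constant fraction of the region, even if they know the workload. We also show that some loss is unavoidable on a single server at every fixed depth.
- **The cost of never stalling.** On identical servers, the best fraction that work-conserving algorithms can guarantee lies between $1/(2R)$ and $1/\lceil R/2\rceil$.

### 1.3 Related Work

The model and its capacity region are due to Maguluri, Srikant and Ying [10], who also showed that Best-Fit is not throughput optimal. Non-preemptive algorithms with general throughput guarantees use refresh times [9], placeholders [7], stalls [11], or a precomputed Markov chain of configurations [3, 14]. All of them may leave a VM waiting although it fits.

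Work-conserving rules are known to be optimal in special cases. These include symmetric size distributions [4], and systems where each job needs either one unit or the whole server [2]. For one resource and general sizes, Psychas and Ghaderi [12] prove a fraction $1/2$ for Best-Fit, and $2/3$ for a partition-based algorithm and its hybrid with Best-Fit. Unlike ours, those algorithms allow infinitely many sizes and need no traffic statistics. We know of no earlier result on the depth that stalls must have.

Our proofs borrow three standard ideas: maximizing a product of utilities [5], iterated rounding [1], and classifying states by which queues are long [6].

### 1.4 Notations

Inequalities between vectors or matrices, including strict ones, hold entrywise. We write $|x|$ for the sum of the entries of a nonnegative $x$, and $x^+$ for the positive part.

Let $T$ be a set of types. For a vector indexed by types, or a matrix with one column per type, $x(T)$ is the sum of the entries belonging to $T$, and $x(j)=x(\{j\})$. The matrix $x^T$ is obtained by setting the columns outside $T$ to zero.

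## 2 System Model

**Servers and jobs.** We refer to VMs as jobs. There are $L$ servers, and server $\ell$ has capacity $c^\ell\in\mathbb R_+^R$. A job of type $j\in\{1,\dots,J\}$ needs a nonzero vector $w_j\in\mathbb R_+^R$. The feasible configurations of server $\ell$ form the set
$$\mathcal K_\ell=\Big\{k\in\mathbb Z_+^J:\ \sum_j k_jw_j\le c^\ell\Big\}.$$
Let $K$ be the largest number of jobs that any server can hold.

**Arrivals and service times.** Type-$j$ jobs arrive as a Poisson process of rate $\lambda_j>0$ and have exponential service times of rate $\mu_j$, all independently. The workload is $\rho_j=\lambda_j/\mu_j$. Jobs are never preempted or moved.

An *event* is an arrival or a departure. Algorithms make scheduling decisions only at events. They may use randomization and the whole history, but they do not know remaining service times.

**Queues and stability.** Let $x_{\ell j}$ be the number of type-$j$ jobs in server $\ell$, and $Q_j$ the number waiting. Put $N_j=Q_j+x(j)$. As in [11], the system is *stable* if $\limsup_{t\to\infty}\mathbb E|Q(t)|<\infty$. The capacity region is
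$$\mathcal C=\sum_\ell \operatorname{Conv}(\mathcal K_\ell).$$

**Stalls.** Each server is either *active* or *stalled*. At an event, an algorithm may do the following, in this order:

1. If the event is a departure from an active server, stall that server.
2. Reactivate any stalled servers.
3. Place waiting jobs in active servers.

## 3 Basic Algorithm and Main Results

**Definition 1** (depth). An algorithm has *depth $d$* if the following hold initially and after every event.

- **(D1)** No waiting job fits in an active server.
- **(D2)** Every stalled server is nonempty and has lost fewer than $d$ jobs in its current stall, counting the departure that began it.

The depth-one algorithms are exactly the work-conserving ones.

**Definition 2** (packable workload). The workload $\rho$ is *packable* if $\rho<\sum_\ell k^\ell$ for some $k^\ell\in\mathcal K_\ell$. Equivalently, $\sum_\ell k^\ell\ge b$, where $b_j=\lfloor\rho_j\rfloor+1$.

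Our algorithm explores at random and protects good packings when it finds them. It regards $x$ as good for a set $S$ of types if
$$x(T)\ge b(T)\qquad\text{for every }T\supseteq S. \tag{1}$$
This is the single inequality $x(S)-b(S)\ge\sum_{j\notin S}(b_j-x(j))^+$. In words, the excess number of jobs from $S$ covers all shortfalls outside $S$.

The algorithm keeps a stack of nonzero $L\times J$ matrices, increasing from bottom to top and initially empty. Let $p$ be the top matrix, with $p=0$ if the stack is empty. A matrix *contains* a type if the corresponding column is nonzero.

> **Algorithm 1.** At every event:
>
> 1. Among the decisions that satisfy (D1) and (D2) with $d=R$ and leave $x\ge p$, choose one uniformly at random.
> 2. Delete from the stack every matrix that contains a type whose queue is empty.
> 3. With probability $1/2$, do nothing more. Otherwise choose a set $S$ of types uniformly at random. Push $x^S$ if all queues in $S$ are nonempty, $x^S\ge p$, $x^S\ne p$, and (1) holds.

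Between events, $x\ge p$ and every type contained in $p$ has a waiting job. Step 1 is therefore always possible: reactivate all servers, replace the departed job if $x\ge p$ requires it, and fill the servers greedily.

**Remark 1** (randomization). The proof uses only that each permitted decision has probability bounded away from zero. Step 1 may follow a packing heuristic most of the time.

**Theorem 3.1.** *If $\rho$ is packable, then Algorithm 1, which has depth $R$, is stable from every initial state. Moreover, $\sup_t\mathbb E\,e^{\theta|Q(t)|}<\infty$ for some $\theta>0$.*

**Corollary 3.2.** *On $L>J$ identical servers, Algorithm 1 supports every positive $\rho\in(1-J/L)\,\mathcal C$. On arbitrary servers, it supports every positive $\rho$ with $\rho+(JK+1)\mathbf 1\in\mathcal C$.*

The corollary is proved in Appendix A.1. The next theorem shows that $R$ cannot be lowered.

**Theorem 3.3.** *Let $1\le d<R$ and*
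$$\min\Big\{\frac{9d+6}{9d+7},\ \frac1{\lceil R/(d+1)\rceil}\Big\}<\alpha<1.$$
*There are a server capacity and finitely many job types, with $R$ resources, that have the following property. For every sufficiently large number of such servers and any service rates, some workload in $\alpha\mathcal C$ makes every depth-$d$ algorithm unstable from every initial state.*

## 4 Proof of Theorem 3.1

The proof has three steps. First, $R$ departures suffice to move a server toward any configuration with more jobs. Second, if some queues are long and the rest are bounded, the algorithm has a fixed chance of soon protecting enough jobs of the long queues. Third, this gives negative drift.

### 4.1 An exchange lemma

**Lemma 4.1.** *Let $a_1,\dots,a_n,z_1,\dots,z_m\in\mathbb R_+^R$ satisfy $m\ge\max(n,1)$ and $\sum_k z_k\le\sum_i a_i$. Then $z_k\le\sum_{i\in I}a_i$ for some $k$ and some set $I$ of at most $R$ indices.*

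*Proof.* Discard the coordinates in which $\sum_i a_i$ vanishes. This only lowers $R$. If no coordinate remains, or if $n\le R$, the claim is immediate.

*Scaling.* Let $P=\{s\in[0,1]^n:\sum_i s_i=R\}$ and $\sigma(s)=\sum_i s_ia_i$. Choose $s^*\in P$ to maximize the product of the coordinates of $\sigma(s)$. This product is positive, so we may rescale the coordinates to make $\sigma(s^*)=\mathbf 1$.

The derivative of $\sum_r\log\sigma_r(s)$ with respect to $s_i$ at $s^*$ is now $|a_i|$. Hence $s^*$ maximizes $\sum_i s_i|a_i|$ over $P$, and the maximum is $R$. This has two consequences.

- Comparing with $s_i\equiv R/n$ gives $\sum_i|a_i|\le n$. So one of the vectors $z_k$, which we call $z$, has $|z|\le1$.
- If $s_i^*<1$, then $|a_i|\le1$. Indeed, some $i'$ with $s^*_{i'}>0$ has $|a_{i'}|\le 1$, and shifting weight from $i'$ to $i$ cannot increase the objective.

*Rounding.* For $s\in P$ define
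$$I=\{i:s_i=1\},\qquad F=\{i:0<s_i<1\},\qquad A=\Big\{r:\sum_{i\in I}a_{ir}<z_r\Big\}.$$
Call $s$ admissible if it agrees with $s^*$ wherever $s^*$ is integral, and $\sigma_r(s)=1$ for all $r\in A$. The point $s^*$ is admissible. Take an admissible $s$ with $F$ as small as possible. Then $|a_i|\le1$ for all $i\in F$. If $A$ is empty, the set $I$ proves the lemma, so assume it is not.

We claim that $|F|\le|A|+1$. Otherwise some nonzero direction supported on $F$ preserves $\sum_i s_i$ and every $\sigma_r(s)$ with $r\in A$. Follow it until a coordinate becomes integral. The set $A$ can only shrink, so the new point is admissible and has a smaller $F$, a contradiction.

The number $h=\sum_{i\in F}s_i=R-|I|$ is an integer, and
$$h\ \ge\ \sum_{r\in A}\sum_{i\in F}s_ia_{ir}\ >\ \sum_{r\in A}(1-z_r)\ \ge\ |A|-1 .$$
Thus $|A|\le h<|F|\le|A|+1$, which forces $h=|F|-1$. It follows that $I\cup F$ has $R+1$ elements and that $\sum_{i\in F}(1-s_i)=1$.

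*Dropping one index.* Remove from $I\cup F$ a random index $\iota\in F$, equal to $i$ with probability $1-s_i$. The coordinates outside $A$ are still covered by $I$.

Fix $r\in A$, so that $z_r>0$, and put $e=\mathbb E\,a_{\iota r}$. The remaining $R$ vectors sum to $1+e-a_{\iota r}$ in coordinate $r$. This is less than $z_r$ exactly when $a_{\iota r}>1-z_r+e$. If that event has positive probability, then $0<e<z_r$, because $0\le a_{\iota r}\le1$ and $z_r\le 1$. Markov's inequality then gives
$$\mathbb P(a_{\iota r}>1-z_r+e)<\frac{e}{1-z_r+e}\le z_r .$$
So coordinate $r$ fails with probability less than $z_r$ in every case. Since $|z|\le1$, some choice of $\iota$ fails in no coordinate. ∎

**Corollary 4.2.** *Let $k,k'\in\mathcal K_\ell$ with $|k|<|k'|$. There is a type $j$ with $k_j<k'_j$ that fits in the server once at most $R$ suitably chosen jobs of the surplus $(k-k')^+$ are removed from $k$.*

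*Proof.* Let $g\ge0$ be the free capacity under $k$. Let the $a_i$ be the requirements of the jobs in $(k-k')^+$. For each job in $(k'-k)^+$, of type $j$ say, form the vector $(w_j-g)^+$. These vectors outnumber the $a_i$. Their sum is at most
$$\Big(\sum_j(k'_j-k_j)^+w_j-g\Big)^+\le\sum_i a_i,$$
because $k'$ is feasible. Now apply Lemma 4.1. ∎

### 4.2 Securing the long queues

The state consists of $Q$, $x$, the stack, and the status and stall count of each server. Choose the time unit so that $\sum_j\lambda_j+LK\max_j\mu_j=1$, and uniformize at rate one. In one step, a type-$j$ job arrives with probability $\lambda_j$, and one leaves server $\ell$ with probability $\mu_jx_{\ell j}$. With the remaining probability nothing happens.

The number of possible decisions is bounded. Hence every possible event, together with any permitted decision, has probability bounded below uniformly over the states.

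For later reuse we introduce weights $v_j>0$ and a margin $\varepsilon\in(0,1]$. In this section,
$$v_j=1,\qquad\varepsilon=\min_j(b_j-\rho_j).$$
A nonempty set $S$ is *secured* if some matrix $p'$ on the stack contains only types from $S$ and satisfies
$$\sum_{j\in S}v_j\,p'(j)\ge\sum_{j\in S}v_j\rho_j+\varepsilon. \tag{2}$$
A secured set remains secured as long as all its queues are nonempty.

**Proposition 4.3.** *For every nonempty $S$ and every $H$ there is an integer $n'$ with the following property. Suppose that $N_j\le H$ for $j\notin S$ and $N_j>n'+LK$ for $j\in S$. Then some sequence of at most $n'$ possible transitions secures $S$.*

*Proof.* The queues in $S$ cannot empty within $n'$ steps. Call the other types, and their jobs, *outside*. Begin with an arrival of a type in $S$, at which all servers are reactivated. Except where stated below, choose decisions that leave all servers active and push nothing.

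While the top matrix contains an outside type, an outside job is in service. Let such a job depart. After at most $JH$ departures, the top matrix $p$ contains only types from $S$, and it is not deleted afterwards.

There is now a feasible system configuration $y$ with
$$y\ge p,\qquad y(T)\ge b(T)\quad\text{for every }T\supseteq S. \tag{3}$$
If the stack is empty, take the packing in Definition 2. Otherwise $p=y^{S'}$, where $y$ is the configuration that passed test (1) for a set $S'$ when $p$ was pushed. The types in $S'\setminus S$ do not occur in $y$. So for $T\supseteq S$,
$$y(T)=y(T\cup S')\ge b(T\cup S')\ge b(T).$$

Repeat the following moves for as long as one applies.

**(a)** If $x_{\ell j}>y_{\ell j}$ for some outside type $j$, let one such job depart.

**(b)** Otherwise, if $|x|<|y|$, choose a server $\ell$ that holds fewer jobs under $x$ than under $y$. Take the type $j$ and the surplus jobs given by Corollary 4.2.

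- If type $j$ already fits in $\ell$, let one such job arrive and place it there.
- If it does not, let type-$j$ jobs arrive until one is waiting. This takes at most $LK+1$ arrivals and leaves server $\ell$ unchanged. Then let the chosen surplus jobs depart in a single stall. At the last departure, reactivate $\ell$, place the type-$j$ job, and fill the remaining space greedily.

These decisions are permitted. Each stall has at most $R$ departures, and only jobs in excess of $y\ge p$ depart.

The overlap $\sum_{\ell,j}\min(x_{\ell j},y_{\ell j})$ never decreases, and move (b) increases it. So (b) occurs at most $LK$ times. Each move (a) removes an outside job from the system, so (a) occurs at most $JH+LK(LK+1)$ times. This bounds the length of the sequence and defines $n'$.

At the end, $|x|\ge|y|$ and $x(j)\le y(j)$ for every outside type $j$. For $T\supseteq S$, (3) then gives
$$x(T)=|x|-x(T^c)\ge|y|-y(T^c)=y(T)\ge b(T).$$
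So (1) holds, and $x^S\ge p$. At the last transition, push $x^S$ unless it is already the top matrix. Since $x(S)\ge b(S)\ge\rho(S)+\varepsilon$, the set $S$ is secured. ∎

### 4.3 Lyapunov analysis

Define
$$Z_S=\sum_{j\in S}\frac{v_jN_j}{\mu_j},\qquad Z=Z_{\{1,\dots,J\}}.$$
Each of these changes by at most $\kappa=\max_jv_j/\mu_j$ in one step. The one-step drift of $Z_S$ is $\sum_{j\in S}v_j(\rho_j-x(j))$. By (2), it is at most $-\varepsilon$ when $S$ is secured.

Securing $S$ may starve other types. Their queues then become long as well, which suggests an induction on $S$.

**Proposition 4.4.** *For every nonempty $S$ there are integers $n,M\ge1$ such that*
$$\mathbb E[Z(n)-Z(0)]\le-1$$
*from every state in which $N_j\ge M$ for all $j\in S$.*

*Proof.* If $(n,M)$ works for a set, so does $(kn,M+kn)$ for every integer $k\ge1$. Hence finitely many sets that satisfy the claim share a common pair.

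We use downward induction on $|S|$. Let $U=S^c$, and let $(n,M)$ work for all the sets $S\cup\{u\}$ with $u\in U$. If $U$ is empty, take $n=M=1$. Put
$$D=M\sum_{u\in U}\frac{v_u}{\mu_u},\qquad W=\frac{\kappa^2n^2}{\varepsilon}.$$
Define $f$ by $f(0)=0$ and $f'(z)=\min\{1,(z-D)^+/W\}$, and let
$$V=Z_S+f(Z_U).$$
Then $0\le Z-V\le D+W$.

The condition $Z_U<D+W$ bounds every $N_u$, $u\in U$, by a constant $H$. Let $n'$ be given by Proposition 4.3 for this $H$. Let $q>0$ be a uniform lower bound on the probability of the sequence constructed there.

Consider $m$ consecutive blocks of $n$ steps, starting with $N_j>M+mn+n'+LK$ for all $j\in S$. Throughout these blocks, $N_j>M+n'+LK$ for all $j\in S$.

Condition on the state at the start of a block. Let $\phi=f'(Z_U)$ at that time, and let $\Delta$ denote the change over the block. Since $f'$ is $(1/W)$-Lipschitz and $|\Delta Z_U|\le\kappa n$,
$$\mathbb E\,\Delta V\le(1-\phi)\,\mathbb E\,\Delta Z_S+\phi\,\mathbb E\,\Delta Z+\varepsilon/2. \tag{4}$$
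If $\phi>0$, then $N_u\ge M$ for some $u\in U$, and the induction hypothesis gives $\mathbb E\,\Delta Z\le-1$. If $S$ is secured, then $\mathbb E\,\Delta Z_S\le-\varepsilon$. So the right side of (4) is at most $-\varepsilon/2$ whenever $S$ is secured or $\phi=1$.

Call the remaining blocks *bad*. At the start of a bad block, $S$ is not secured and $Z_U<D+W$. With probability at least $q$, the set $S$ becomes secured within $n'$ steps, and none of the $m$ blocks starting after that is bad. At most $n'$ blocks start during such an attempt. The expected number of bad blocks is therefore at most $n'/q$, whatever the value of $m$.

In every block $\Delta V\le\kappa n$. Summing over the blocks gives
$$\mathbb E[Z(mn)-Z(0)]\le D+W-\frac{\varepsilon m}2+(\kappa n+\varepsilon)\frac{n'}q .$$
This is at most $-1$ for large $m$. ∎

Take a common pair $(n,M)$ for all singletons. The sequence $Z(kn)$, $k\ge0$, has bounded increments, and its conditional drift is at most $-1$ above a fixed level. By Hajek's theorem [8], any such sequence satisfies
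$$\mathbb E\,e^{\theta Z(kn)}\le\xi^ke^{\theta Z(0)}+C_0$$
for constants $\theta>0$, $\xi\in(0,1)$ and $C_0$.

The number of uniformized steps up to time $t$ is Poisson with mean $t$, independently of the discrete chain. In continuous time we therefore have constants $C,\gamma>0$ such that, from every state,
$$\mathbb E\,e^{\theta Z(t)}\le C\big(1+e^{\theta Z(0)-\gamma t}\big). \tag{5}$$
This proves Theorem 3.1. ∎

## 5 Limits of Shallow Stalls

### 5.1 Proof of Theorem 3.3

Take identical servers in which every type fits. A *$d$-trap* is a partition of the types into classes $0,\dots,g$, together with a feasible configuration $k^a$ of class-$a$ jobs for each $a$, such that:

- **(T1)** Every feasible configuration of class-$a$ jobs is at most $k^a$.
- **(T2)** After at most $d$ jobs are removed from $k^a$, no job of another class fits.

**Lemma 5.1.** *Given a $d$-trap, suppose that $L=\sum_aL_a$ for integers $L_a\ge0$, and that $\rho>\sum_aL_ak^a$. Then every depth-$d$ algorithm has $\liminf_t\mathbb E|Q(t)|/t>0$ from every initial state.*

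*Proof.* We first force the system into the trap. Let jobs depart, with no arrivals, until the system is empty. This is possible because empty servers are active, so some job is in service whenever one is waiting.

Next treat the classes in turn. Suppose that the servers assigned to earlier classes hold their trap configurations, and that the other $L'$ servers are empty. Let $L'k^a_j$ jobs of each class-$a$ type $j$ arrive. By (T2), none fits in an assigned server. By (T1) and (D1), they fill each of the other servers to exactly $k^a$. Assign $L_a$ of these servers to class $a$, and let the rest empty.

Finally, let $M$ more jobs of every type arrive. The whole sequence has bounded length, and each prescribed event has conditional probability bounded below. So it occurs with positive probability.

From then until some queue empties, a server of class $a$ holds exactly $k^a$ whenever it is active. Indeed, it has lost at most $d$ jobs when it is refilled, and (T2), (T1) and (D1) force it back to $k^a$.

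During this period, type-$j$ departures are dominated by a Poisson process of rate $\mu_j\sum_aL_ak^a_j<\lambda_j$. Each $N_j$ therefore dominates a random walk with positive drift that starts at or above $M$. For large $M$, with probability at least $1/2$, all these walks stay above $LK$ forever and grow linearly. On that event no queue ever empties. Fatou's lemma completes the proof. ∎

Suppose that a feasible configuration can be written as $k^*=\sum_at_ak^a$ with all $t_a>0$. Put $\tau=\sum_at_a$, and let $\alpha>1/\tau$. The workload $\rho=\alpha Lk^*$ lies in $\alpha\mathcal C$. For large $L$, Lemma 5.1 applies to it with $L_a=Lt_a/\tau+O(1)$. It remains to construct traps with a large $\tau$. Below, $e_j$ denotes one job of type $j$.

**Example 1.** Give each resource capacity $6d+4$. For $1\le i\le d+1$, type $i$ needs $2d+1$ units of resource $i$ and nothing else. Type $0$ needs 2 units of each of these $d+1$ resources. Put
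$$k^0=(3d+2)e_0,\qquad k^1=3\sum_{i=1}^{d+1}e_i .$$
Condition (T1) is immediate. Removing $d$ jobs from $k^0$ frees only $2d$ units of each resource in use. Removing $d$ jobs from $k^1$ leaves some resource with only one free unit. So (T2) holds.

The configuration $k^*=(d+1)e_0+2\sum_{i=1}^{d+1}e_i$ is feasible, and
$$\tau=\frac{d+1}{3d+2}+\frac23=\frac{9d+7}{9d+6}.$$

**Example 2.** Let $g=\lceil R/(d+1)\rceil-1$, and give each resource capacity one. Single out a resource $0$, and choose disjoint groups $G_1,\dots,G_g$ of $d+1$ other resources each. Fix an integer $m\ge2$, and put $\eta=1/(2Rm^2)$ and $n=(d+1)/\eta$.

- For $i\in G_a$, type $i$ needs $1/m$ of resource $i$, none of the other resources in $G_a$, and $\eta$ of every resource outside $G_a$.
- Type $0$ needs $1/n$ of resource $0$ and $\eta/n$ of every other resource.

Put $k^0=ne_0$ and $k^a=m\sum_{i\in G_a}e_i$. These configurations are feasible and satisfy (T1).

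After $d$ removals from $k^a$ with $a\ge1$, some resource in $G_a$ is still full, and every other class needs that resource. After $d$ removals from $k^0$, only $d/n<\eta$ of resource $0$ is free. So (T2) holds.

The vector $k^*=(1-1/m)\sum_ak^a$ is integral. It uses at most $1-1/m+(Rm+1)\eta\le1$ of each resource. Thus $\tau=(1-1/m)(g+1)$, which tends to $\lceil R/(d+1)\rceil$ as $m\to\infty$.

The two examples prove Theorem 3.3. ∎

**Remark 2** (reserved slots). The algorithm of [11] also reserves slots for types whose queues are empty, which (D1) forbids. The second half of the proof of Lemma 5.1 uses (D1) only while all queues are nonempty. Such reservations therefore cannot stabilize a cluster that starts in a trap with long queues.

### 5.2 A single server

Theorem 3.1 cannot be extended from packable workloads to the whole interior of $\mathcal C$. This remains true if $R$ is replaced by any larger fixed depth.

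**Proposition 5.2.** *For every $d$ there is a single server, with one resource and three job types, and a workload in the interior of $\mathcal C$ that no depth-$d$ algorithm supports.*

The proof is in Appendix A.2.

## 6 Customizations

### 6.1 Unknown arrival rates

Algorithm 1 uses the workload only through $b$. Let $A_j(t)$ count the type-$j$ arrivals up to time $t>0$. Replace $b_j$ by
$$\hat b_j(t)=\Big\lfloor\frac{A_j(t)}{\mu_jt}+t^{-1/4}\Big\rfloor+1,$$
and empty the stack whenever $\hat b$ changes.

**Corollary 6.1.** *This depth-$R$ algorithm, which uses the service rates but not the arrival rates, is stable for every packable workload.*

The proof is in Appendix A.3.

### 6.2 Scheduling without stalls

Consider identical servers with all capacities normalized to one. Suppose that at least $N_f\ge1$ jobs of each type fit in an empty server, and put $v_j=\max_rw_{jr}$. Run Algorithm 1 with $d=1$, and replace test (1) by
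$$\sum_{j\in S}v_j\,x(j)\ge\frac{LN_f}{N_f+1}. \tag{6}$$

**Corollary 6.2.** *This work-conserving algorithm uses no arrival or service rates. It supports every positive $\rho\in\alpha\mathcal C$ with $\alpha<\dfrac{N_f}{R(N_f+1)}$.*

The proof is in Appendix A.4. The same fraction is guaranteed in [11] by the greedy Knapsack subroutine, with stalls. Since $N_f\geq 1$, it is at least $1/(2R)$. By Theorem 3.3, no work-conserving algorithm can guarantee more than $1/\lceil R/2\rceil$.

## 7 Conclusions

In the Poisson–exponential model with additive resources, a large cluster needs stalls of at most $R$ departures to approach its full capacity, and in the worst case it needs that many. The threshold does not depend on the job sizes or on the number of jobs in a server.

Our argument waits for particular sequences of events, so its constants can be very large, and it gives no useful delay bound. Whether depth $R$ is compatible with low delay remains open. So does the exact worst-case fraction for $d<R$, including whether it has order $d/R$ throughout that range.

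## A Proofs

### A.1 Proof of Corollary 3.2

We show that $\rho$ is packable. For identical servers, minimize $\sum_kt_k$ over $t\ge0$ subject to $\sum_kt_kk=\rho$, where $k$ ranges over the feasible configurations. The minimum is at most $L-J$. A basic optimal solution has at most $J$ positive entries. For each of these, assign $\lfloor t_k\rfloor+1$ servers to configuration $k$. This uses at most $L$ servers. Since $\rho>0$, the total exceeds $\rho$ in every coordinate.

For arbitrary servers, we use the Shapley–Folkman lemma [13]. It states that every point of $\mathcal C\subset\mathbb R^J$ is a sum of points of the sets $\operatorname{Conv}(\mathcal K_\ell)$, all but at most $J$ of which lie in $\mathcal K_\ell$. Apply it to $\rho+(JK+1)\mathbf 1$, and replace the exceptional summands by zero. Each coordinate falls by at most $JK$. ∎

### A.2 Proof of Proposition 5.2

Let $m=d+3$. The capacity is $m^2$, and the three types have sizes $m$, $m+1$ and $m^2-m-1$. All service rates are one. Put
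$$\delta=\frac1{10m^4},\qquad \rho=(1-\delta)\Big(\frac m2,\frac12,\frac12\Big).$$
The configurations $(m,0,0)$ and $(0,1,1)$ both fill the server exactly, so $\rho$ is in the interior of $\mathcal C$.

Suppose that a depth-$d$ algorithm is stable. Then $\mathbb E\int_0^tx(j)\,ds=\rho_jt+o(t)$ for each $j$. Let $u(t)$ be the expected time in $[0,t]$ during which the server is not full. The sizes are integers, so
$$u(t)\le\delta m^2t+o(t).$$
A type-3 job is in service for expected time at most $t/2+o(t)$. Reducing modulo $m$ shows that the only full configuration without type 3 is $(m,0,0)$. This configuration is therefore held for expected time at least $(1/2-\delta m^2)t-o(t)$.

Mark every type-2 job that arrives while the server holds $(m,0,0)$. The server is full at that moment, hence active. While a marked job waits, an active server has at most $m$ free units. As long as no type-3 job has entered, each refill therefore begins with at most
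$$m+d(m+1)<m^2-m-1$$
free units. So no type-3 job can enter before the marked job does, or at the same event. Consequently, the server is not full just after a marked job starts.

At most $m$ jobs start at one event. Each event in $[0,t]$ that starts a marked job, except possibly the last, is followed by an event in $[0,t]$ that finds the server not full. Events occur at rate at most $2m$. The expected number of marked jobs started by time $t$ is thus at most $m(2m\,u(t)+1)$.

By stability, the expected number still waiting is bounded. Dividing by $t$ and letting $t\to\infty$ gives
$$\lambda_2\big(\tfrac12-\delta m^2\big)\le2\delta m^4=0.2 .$$
Since $m\ge4$, both factors on the left exceed $0.49$. This is a contradiction. ∎

### A.3 Proof of Corollary 6.1

For large $s$, we have $\hat b(s)=b$ whenever $|A_j(s)-\lambda_js|\le\mu_js^{3/4}$ for all $j$. Let $G_t$ be the event that $\hat b(s)=b$ for all $s\ge\sqrt t$. Poisson tail bounds, summed over unit intervals, show that $\mathbb P(G_t^c)$ decays faster than any power of $t$.

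If $\hat b(\sqrt t)=b$, the state at time $\sqrt t$ is a valid state of Algorithm 1. Run Algorithm 1 from that state with the same randomness. The two processes agree on $G_t$. By (5) and Jensen's inequality,
$$\mathbb E[Z(t);G_t]\le C'+\mathbb E\big(Z(\sqrt t)-\gamma(t-\sqrt t)/\theta\big)^+$$
for a constant $C'$. The right side is bounded in $t$, because $Z(s)\le Z(0)+\kappa\sum_jA_j(s)$. The same inequality gives $\mathbb E\,Z(t)^2=O(t^2)$. Hence $\mathbb E[Z(t);G_t^c]\to0$ by the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Corollary 6.2

If $\rho\in\alpha\mathcal C$, then
$$\sum_jv_j\rho_j\le\sum_r\sum_jw_{jr}\rho_j\le\alpha RL<\frac{LN_f}{N_f+1}.$$
Choose $\varepsilon\in(0,1]$ no larger than the gap between the two ends of this chain. Then any matrix $x^S$ that satisfies (6) also satisfies (2). Section 4.3 applies to arbitrary positive weights, so it suffices to prove Proposition 4.3 for the modified algorithm.

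Begin with an arrival of a type in $S$. Then let outside jobs depart until none is in service, which takes at most $JH$ events. Now $x=x^S\ge p$. Every type in service has a waiting job, and by (D1) every server is nonempty.

Consider a server holding $n$ jobs of total weight $\omega$. Its lightest job has weight at most $\omega/n$. Another job of that type does not fit, so $\omega+\omega/n>1$. All weights are at most $1/N_f$, so this forces $n\ge N_f$. Hence
$$\omega>\frac n{n+1}\ge\frac{N_f}{N_f+1}.$$
Summing over the servers gives (6). At the last event, push $x^S$ unless it is already the top matrix. This secures $S$. ∎
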